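# The Matching Number Determines the Sparsity Threshold for Oracle-Width Simultaneous Inference in Gaussian Multi-Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simultaneous confidence intervals for precision-matrix entries are usually justified under one sparsity condition, whatever entries are reported. We show that the right condition depends on how those entries are arranged. Consider $M\le p$ independent Gaussian graphs on $p$ nodes, with $n$ observations each. Assume that the precision matrices have $s$-sparse rows, bounded spectra and bounded $\ell_1$ norms, and that $p\ge n^{1+\gamma}$ and $(\log p)^5=o(n)$. For a set of $d$ off-diagonal entries with matching number $\nu$, let
$$s_*=\frac{\sqrt n\,\log(2d/\nu)}{\log p\,\sqrt{\log (2d)}}.$$
If $s=o(s_*)$, we construct intervals with the oracle Gaussian width and asymptotically exact simultaneous coverage. If $s/s_*\to\infty$ and the constants bounding the class are large enough, no estimator has asymptotic worst-case coverage above $1/2$ at that width. Hence the customary condition $s=o\{\sqrt n/(\log p)^{3/2}\}$ has the optimal order for the entries along a path. For the whole matrix, the threshold is $\sqrt{n/\log p}$, which exceeds the threshold for a single entry. The procedure runs in polynomial time in these cases. In general it uses a convex program with exponentially many constraints.

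*Key words and phrases:* Debiasing, Gaussian graphical models, Matching number, Minimax lower bound, Simultaneous inference.

## 1. Introduction

When networks are estimated in several populations, uncertainty is usually reported for many edges at once. The edges of interest may be those incident to one gene, those joining neighbouring sites, or one edge followed through all populations. Debiased estimators make this possible because their errors are approximately Gaussian. A quantile of the Gaussian maximum then calibrates all the intervals together.

Debiasing of jointly regularized estimators has been studied for fused penalties (Zhang et al., 2023) and group penalties (Bhowal et al., 2025). Zheng et al. (2026) give a general treatment. Their Theorem 3.3 provides exact asymptotic coverage over an arbitrary index set $\mathcal S$ when, among other conditions, the $\ell_1$ error of the initial estimator satisfies $\delta_{n,1}^2\sqrt{n\log(pn)}\to0$. At the usual rate $\delta_{n,1}=s\sqrt{\log p/n}$, this requires $s=o\{n^{1/4}/(\log p)^{3/4}\}$.

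Regression-based methods allow denser graphs. For one entry, $s=o(\sqrt n/\log p)$ suffices (Ren et al., 2015; Janková and van de Geer, 2018), and Ren et al. (2015) prove that this order is necessary. For many entries, the standard condition is $s=o\{\sqrt n/(\log p)^{3/2}\}$. It appears in Liu (2013), in Chang et al. (2018), who allow dependent data, and in Zhang and Cheng (2017) for linear models. The additional factor makes every bias smaller than the fluctuation of the Gaussian maximum.

Less is known about necessity. Ren et al. (2016) bound the sample size needed to test one linear functional across graphs. A recent preprint (arXiv:2612.47154) compares simultaneous widths with the Gaussian critical value for means under moment conditions, where no sparse nuisance parameter is present. To our knowledge, it has remained open whether the additional factor is needed, and how the answer depends on $\mathcal S$.

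We determine the order of the sparsity up to which the conclusion of Theorem 3.3 of Zheng et al. (2026) can be extended, for every index set. Under the conditions in the abstract, the contributions are as follows.

1. We prove a lower bound for all estimators, including jointly regularized ones. When $s/s_*\to\infty$, the critical value must exceed its oracle value by the order $\min\{s\log p/\sqrt n,\sqrt{\log p}\}$, and this order is attained.
2. We obtain exact coverage at the oracle width when $s=o(s_*)$. For a full row or the whole matrix, a polynomial-time procedure improves the standard sparsity condition by a factor $\log p$.
3. We show that $s=o(s_*)$ also gives false discovery rate (FDR) control by the Benjamini–Yekutieli (BY) procedure. An example shows that the conditions stated in Theorem 3.4 of Zheng et al. (2026) do not suffice for FDR control.
4. We extend the threshold to simultaneous intervals for differences between two graphs.

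For a matrix $V$, we write $\|V\|_1$, $\|V\|_{\max}$ and $\|V\|_{\rm op}$ for its largest column $\ell_1$ norm, largest absolute entry and spectral norm. Let $\|V\|_{(k)}$ be the largest spectral norm of a submatrix with at most $k$ rows and $k$ columns. We write $\bar\Phi$ for the standard normal upper tail and put $\lambda_0=\sqrt{\log p/n}$. Limits are taken as $n\to\infty$, and $M,p,s,\mathcal S$ may depend on $n$.

## 2. Methodology

Group $m\in\{1,\dots,M\}$ provides $n$ independent observations from $\mathcal N\{0,(\Theta^{(m)})^{-1}\}$, and the groups are independent. For $e=(m,j,l)$ with $j\ne l$, write
$$\Theta_e=\Theta^{(m)}_{jl},\qquad \tau_e^2=\Theta^{(m)}_{jj}\Theta^{(m)}_{ll}+\Theta_e^2 .$$
We identify $(m,j,l)$ with $(m,l,j)$.

### 2.1 Index Sets and the Oracle Width

A nonempty set $\mathcal S$ of such triples is a graph on the vertices $(m,j)$, in which $(m,j,l)$ joins $(m,j)$ to $(m,l)$. Let $d=|\mathcal S|$. Let $\nu$ be the matching number, that is, the largest number of pairwise disjoint edges of $\mathcal S$. Put
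$$D=d/\nu,\qquad L=\sqrt{\log(2d)},\qquad b=\frac{s\log p}{\sqrt n},\qquad \bar b=\min\{b,\sqrt{\log p}\}.$$
Then
$$s/s_*=bL/\log(2D).\tag{2.1}$$

With $v_i=\Theta^{(m)}x_i^{(m)}$, the standardized leading term of a debiased estimator is
$$\xi_e=-\frac1{\tau_e\sqrt n}\sum_{i=1}^n(v_{ij}v_{il}-\Theta_e).$$
Let $(G_e)_{e\in\mathcal S}$ be centred Gaussian with the same covariance. Coordinates in different groups are independent. Within a group, the covariance is $(\Theta_{jj'}\Theta_{ll'}+\Theta_{jl'}\Theta_{lj'})/(\tau_e\tau_{e'})$.

The *oracle critical value* $c_\alpha(\Theta)$ is the $(1-\alpha)$-quantile of $\max_e|G_e|$, and the oracle half-width is $c_\alpha(\Theta)\tau_e/\sqrt n$. We have $c_\alpha(\Theta)\le t_\alpha$, where the Bonferroni value $t_\alpha\asymp L$ solves $2d\bar\Phi(t_\alpha)=\alpha$. For any estimator $\check\Theta$, define
$$T_{\max}(\check\Theta)=\max_{e\in\mathcal S}\sqrt n\,|\check\Theta_e-\Theta_e|/\tau_e .$$

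### 2.2 Anchored Debiasing

Take a maximal matching of $\mathcal S$ and call its endpoints *anchors*. There are at most $2\nu$ anchors, and every edge contains one. Write each $e\in\mathcal S$ as $(m,j,l)$ with $(m,j)$ an anchor.

Fix an anchor and suppress $m$. Let $y$ be column $j$ of the data and let $X$ contain the other columns. Then
$$y=X\beta+\varepsilon,\qquad \beta_l=-\Theta_{jl}/\Theta_{jj},\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),\qquad \sigma^2=1/\Theta_{jj},$$
and $\varepsilon$ is independent of $X$. The rows of $X$ have covariance $\Gamma$ and precision
$$\Omega=\Theta_{-j,-j}-\Theta_{-j,j}\Theta_{j,-j}/\Theta_{jj}.$$

Set $\hat\Gamma=X^\top X/n$ and $\lambda=A\lambda_0$ for a constant $A$. Let $\hat\beta$ minimize $\|y-X\beta'\|_2^2/(2n)+\lambda\|\beta'\|_1$ over $\beta'$. Define the *multiscale* estimator
$$\hat\Omega\in\arg\min\Big\{\|V\|_1:\ \|\hat\Gamma V-I\|_{(k)}\le\lambda\sqrt k\ \text{ for all }1\le k\le n/\log p\Big\}.\tag{2.2}$$
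We fix a minimizer that depends only on $X$, and take $\hat\Omega=0$ if the program is infeasible. With $\hat\omega_l$ the $l$th column of $\hat\Omega$, put
$$\tilde\beta_l=\hat\beta_l+\frac{\hat\omega_l^\top X^\top(y-X\hat\beta)}n,\qquad \hat\sigma^2=\frac{\|y-X\hat\beta\|_2^2}n,\qquad \tilde\Theta_e=-\frac{\tilde\beta_l}{\hat\sigma^2}.\tag{2.3}$$

The *CLIME version* replaces (2.2) by the symmetrized CLIME estimator of Cai et al. (2011), computed from $X$ with parameter $\lambda$. It runs in polynomial time.

**Remark 1.** The correction in (2.3) is the debiased lasso of Zhang and Zhang (2014). The constraint with $k=1$ is that of Cai et al. (2011) and Javanmard and Montanari (2014). The constraints with $k>1$ ensure that few entries at any one anchor can have a large bias.

### 2.3 Calibration

Let $\bar\Theta^{(m)}$ be the symmetrized CLIME estimator from all $p$ variables of group $m$, with parameter $\lambda$. Obtain $\hat\tau_e$ and $\hat c_\alpha$ by substituting $\bar\Theta$ into $\tau_e$ and $c_\alpha(\Theta)$. They may be defined arbitrarily if some $\bar\Theta^{(m)}$ is not positive definite. The intervals are
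$$\mathrm{CI}_e=\big[\tilde\Theta_e\pm\hat c_\alpha\hat\tau_e/\sqrt n\big],\qquad e\in\mathcal S.$$

## 3. Theoretical Results

We use the parameter space of Zheng et al. (2026).

**Assumption 3.1 (Parameter space).** *The tuple $\Theta$ belongs to the class $\mathcal P(s)$ in which each $\Theta^{(m)}$ has at most $s$ nonzero entries per row, satisfies $\|\Theta^{(m)}\|_1\le C_0$, and has eigenvalues in $[1/c_1,c_1]$. The constants $C_0$ and $c_1$ are fixed.*

**Assumption 3.2 (Dimensions).** *$\max(M,n)\le p$ and $(\log p)^5=o(n)$.*

These assumptions give $2d\le p^3$ and
$$\sqrt n/(\log p)^{3/2}\lesssim s_*\le\sqrt{3n/\log p}.$$

**Theorem 3.1 (Lower bound for every index set).** *Suppose that Assumption 3.2 holds and $p\ge n^{1+\gamma}$ for a fixed $\gamma>0$. Let $c_1\ge2$ and $C_0\ge13\sqrt{1+1/\gamma}$. There is $c=c(\gamma)>0$ such that, if $s/s_*\to\infty$, then for every fixed $\alpha\in(0,1)$,*
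$$\limsup_{n\to\infty}\ \sup_{\check\Theta}\ \inf_{\Theta\in\mathcal P(s)}\Pr\{T_{\max}(\check\Theta)\le t_\alpha+c\bar b\}\le\frac12 .$$
*The supremum is over all estimators based on all groups. If also $b=o(L)$, the limit is zero.*

For a path, the theorem applies when $\sqrt n/(\log p)^{3/2}\ll s\ll\sqrt n/\log p$. In this range every single entry has an efficient, asymptotically normal estimator. Nevertheless, the worst-case simultaneous coverage at the oracle width tends to zero.

**Theorem 3.2 (Exact coverage below the threshold).** *Suppose that Assumptions 3.1–3.2 hold, that $A$ is sufficiently large in terms of $C_0$ and $c_1$, and that $s=o(s_*)$. For each fixed $\alpha\in(0,1)$, uniformly over $\mathcal P(s)$,*
$$\Pr\{T_{\max}(\tilde\Theta)\le c_\alpha(\Theta)\}\to1-\alpha,\qquad \Pr\{\Theta_e\in\mathrm{CI}_e\text{ for all }e\in\mathcal S\}\to1-\alpha .$$
*The same holds for the CLIME version if $D$ is bounded or $D\ge s^2$.*

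The following heuristic explains the threshold. A bias of order $b$ can be hidden on every edge of a matching, but on only a few edges at each vertex. The expected number of misses at critical value $w$ is then about $2d\bar\Phi(w)+\nu\bar\Phi(w-b)$. The bias starts to matter when $bL$ reaches the order $\log(2D)$. Table 1 lists some cases.

| Index set | $d/\nu$ | Order of $s_*$ |
|---|---|---|
| One entry | $1$ | $\sqrt n/\log p$ |
| One edge in all $M$ graphs | $1$ | $\sqrt n/\{\log p\sqrt{\log (2M)}\}$ |
| A path through all nodes | $\asymp1$ | $\sqrt n/(\log p)^{3/2}$ |
| A band of width $k$ | $\asymp k$ | $\sqrt n\log(2k)/(\log p)^{3/2}$ |
| $d$ entries of one row | $d$ | $\sqrt{n\log(2d)}/\log p$ |
| All off-diagonal entries | $\asymp p$ | $\sqrt{n/\log p}$ |

Table 1: Sparsity thresholds for common index sets.

**Remark 2.** The threshold is not monotone in $\mathcal S$. Intervals for a large set remain valid on a subset, but they are wider than that subset's oracle intervals.

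Let $w_\alpha^*$ be the infimum of those $w$ for which some estimator satisfies $\inf_{\mathcal P(s)}\Pr\{T_{\max}(\check\Theta)\le w\}\ge1-\alpha$.

**Corollary 3.1 (Minimax critical value).** *Assume the conditions of Theorem 3.1 on $M,n,p,C_0,c_1$, and fix $\alpha\in(0,1/2)$. If $s=o(s_*)$, then $w_\alpha^*\le t_\alpha+o(1/L)$. If $s/s_*\to\infty$, then $w_\alpha^*-t_\alpha\asymp\bar b$.*

We next consider the hypotheses $\Theta_e=0$, $e\in\mathcal S$, and the procedure of Benjamini and Yekutieli (2001) at a fixed level $q\in(0,1)$.

**Theorem 3.3 (FDR control).** *Under the conditions of Theorem 3.2, the BY procedure applied to the p-values $2\bar\Phi(\sqrt n|\tilde\Theta_e|/\hat\tau_e)$ satisfies $\limsup_n\sup_{\mathcal P(s)}\mathrm{FDR}\le q$.*

Theorem 3.4 of Zheng et al. (2026) asserts FDR control under their conditions for entry-wise normality alone. On a large matching, more is needed.

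**Proposition 3.1.** *Let $M=1$, $p=3n$ and $\Theta=I$. There are a matching $\mathcal S$ and a nonrandom initial estimator with $\|\hat\Theta-\Theta\|_1=o(n^{-1/4})$ for which the BY procedure of Zheng et al. (2026), based on $2\hat\Theta-\hat\Theta\hat\Sigma\hat\Theta$, has $\mathrm{FDR}\to1$.*

## 4. Application to Differential Structure Detection

Let $\mathcal S$ now be a set of $d$ node pairs $e=(j,l)$ with matching number $\nu$. The targets are $\Theta_e^{(1)}-\Theta_e^{(2)}$, with variances $\tau_{1,e}^2+\tau_{2,e}^2$. Estimate them by differences of (2.3), using the same anchors in both groups. Define the oracle critical value through
$$G_e=\frac{\tau_{1,e}G_{1,e}-\tau_{2,e}G_{2,e}}{(\tau_{1,e}^2+\tau_{2,e}^2)^{1/2}}.\tag{4.1}$$

**Theorem 4.1 (Differential edges).** *For $M=2$, Theorems 3.1 and 3.2 hold for these targets, variances and critical values, under their respective conditions and with the same $s_*$.*

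## 5. Conclusion

For the Gaussian classes studied here, the size and matching number of the index set determine the order of sparsity that permits oracle-width simultaneous inference. We have not determined the constants at $s\asymp s_*$. We also do not know whether a polynomial-time procedure reaches the threshold for all sets with $1\ll D<s^2$. Classes that force the graphs to share structure may have different thresholds.

## Supplementary Material

The constant $C$ may change from line to line. It does not depend on $n,p,M,s,\mathcal S$ or $\Theta$. All statements are for sufficiently large $n$.

### S1. Standard Results

**(F1)** For i.i.d. standardized variables with bounded sub-exponential norm,
$$\Pr\Big(n^{-1/2}\sum_iY_i\ge u\Big)=\bar\Phi(u)\big[1+O\{(1+u^3)/\sqrt n\}\big],\qquad 0\le u\le n^{1/6}.$$
The constant depends only on that bound (Cramér's theorem; see Saulis and Statulevičius, 1991). We use it for $u=O(\sqrt{\log p})$, where the relative error is $o(1)$.

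**(F2)** The normal hazard rate at $u$ lies between $u$ and $\max(u,0)+1$. Hence $\bar\Phi(u-x)\le e^{(u+1)x}\bar\Phi(u)$ for $u,x\ge0$, and $\bar\Phi(u-x)\ge e^{ux/2}\bar\Phi(u)$ for $0\le x\le u$.

**(F3)** Consider a normalized sum of i.i.d. centred $d$-vectors whose coordinates have unit variances and bounded sub-exponential norms. Its largest absolute coordinate is within Kolmogorov distance $C\{\log^5(2dn)/n\}^{1/4}$ of the Gaussian counterpart (Chernozhukov et al., 2022).

**(F4)** For a centred Gaussian $d$-vector with unit variances, $\Pr(|\max_e|G_e|-u|\le x)\le CxL$. Changing its correlations by at most $\Delta<1$ changes the law of $\max_e|G_e|$ by at most $C\Delta^{1/3}\log^{2/3}(2d/\Delta)$ in Kolmogorov distance (Chernozhukov et al., 2015).

**(F5)** Suppose also that the off-diagonal correlations are bounded away from $\pm1$ and that the rows of the correlation matrix have bounded $\ell_2$ norms. Then $\max_eG_e^2-2\log d+\log\log d$ has limiting distribution function $\exp(-\pi^{-1/2}e^{-x/2})$ as $d\to\infty$ (Cai et al., 2014, Lemma 6).

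**(F6)** If $\|\Omega\|_1\|\hat\Gamma-\Gamma\|_{\max}\le\lambda$, symmetrized CLIME satisfies $\|\hat\Omega-\Omega\|_{\max}\le4\|\Omega\|_1\lambda$, and none of its columns has a larger $\ell_1$ norm than the true column (Cai et al., 2011). For $k$-sparse columns, this gives $\|\hat\Omega-\Omega\|_1\le8k\|\Omega\|_1\lambda$.

### S2. Proof of Theorem 3.1

We hide a bias through weak common neighbours, following the single-entry idea of Ren et al. (2015). Here up to $p/4$ edges must share one pool of neighbours. Their error probabilities are polynomially small, so we need relative rather than absolute approximations. Step 3 counts single-sign changes, as in lower bounds for exact recovery (Abbe et al., 2016).

**Step 1: The prior.** Put
$$c_\gamma=\frac{\gamma}{12(1+\gamma)},\qquad a_0=\sqrt{c_\gamma}\,\lambda_0,\qquad c=\min\Big\{\frac{c_\gamma}{34},\frac1{8K_1}\Big\},$$
where $K_1$ is the absolute constant in (S.2) below. Write $t=t_\alpha$ and
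$$\theta=(t+c\bar b+1/t)/\sqrt n .$$
Since $2d\le p^3$, we have $\theta\le3\lambda_0$.

Take a matching $\mathcal M\subset\mathcal S$ with at most $p/4$ edges in each graph. In each graph, reserve $k$ disjoint slices of $N=\lfloor p/(2k)\rfloor$ nodes not covered by $\mathcal M$. Independently for $e\in\mathcal M$, draw $\omega_e=(z_e,H_e)$. Here $z_e$ is a uniform sign, and $H_e$ contains one independent uniform node from each slice of that graph.

Define $\Theta(\omega)$ to be the identity, except that for $e=(m,j,l)\in\mathcal M$ we set, symmetrically,
$$\Theta^{(m)}_{jl}=z_e\theta,\qquad \Theta^{(m)}_{ji}=a,\qquad \Theta^{(m)}_{li}=z_ea\qquad(i\in H_e).$$
Then $\tau_e^2=1+\theta^2$ and $(t+c\bar b)\tau_e<\sqrt n\theta$. Thus the event in the theorem forces $\hat z_e=\operatorname{sign}(\check\Theta_e)$ to equal $z_e$ for all $e\in\mathcal M$. We use the convention $\operatorname{sign}(0)=1$.

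By passing to subsequences, we may assume that one of the following cases holds for all $n$.

*Case I: $c_\gamma b\ge4(t+1/t)$.* Let $\mathcal M$ be one edge, $k=\lceil\theta/a_0^2\rceil$ and $a=\sqrt{\theta/k}$. Then $k\le s/2+1$, the eigenvalues tend to one, and
$$\|\Theta^{(m)}\|_1\le1+3/\sqrt{c_\gamma}+o(1)\le C_0 .$$
Hence $\Theta(\omega)\in\mathcal P(s)$.

*Case II: $c_\gamma b<4(t+1/t)$.* This includes $b=o(L)$. Here $\bar b\asymp b$, and (2.1) gives
$$t\to\infty,\qquad \bar bt/\log(2D)\to\infty,\qquad c\bar b\le t/2.\tag{S.1}$$
Choose $\mathcal M$ with $\nu'\ge\nu/3$ edges. Put $a=a_0$ and $k=\lfloor2c\bar b/(\sqrt na^2)\rfloor$. Then $k\le s/17$ and $16ka\le1/2$. Also $k\gg\sqrt n/(\log p)^{3/2}\gg\log p$.

The *load* of a node is the number of sets $H_e$ containing it. Call $\omega$ *admissible* if all loads are at most $8k$, and *regular* if all are below $8k$. An admissible $\omega$ has $\|\Theta^{(m)}-I\|_1\le1/2$ and at most $16k+1$ nonzero entries per row, so $\Theta(\omega)\in\mathcal P(s)$. Each load is binomial with mean at most $k$. Therefore $\omega$ is regular with probability at least $1-Mp2^{-8k}\to1$. Data for inadmissible $\omega$ may be defined arbitrarily.

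In both cases,
$$ka^2\le\theta,\qquad k\le\sqrt n,\qquad N\ge\sqrt p/4,\qquad k/N\le4n/p\le4p^{-12c_\gamma}.$$

**Step 2: The neighbours of one edge are undetectable.** Fix $e\in\mathcal M$ and a regular configuration $\omega_{-e}$ of the other edges. Every choice of $\omega_e$ is then admissible. Let $x=(x_1,x_2)$ be the $n\times2$ data at the endpoints of $e$, and let $y$ denote all remaining data. Let $f_z(x,y)$ be their density given $z_e=z$, averaged over $H_e$.

Let $\Theta'$ be the precision matrix of the graph containing $e$, with the two endpoints deleted, and let $\Sigma'=(\Theta')^{-1}$. These matrices do not depend on $\omega_e$, and $\|\Sigma'-I\|_1\le1$. Let $g(y)$ be the density under which the remaining nodes of this graph have law $\mathcal N(0,\Sigma')$ and the other groups keep their laws.

With $u_z=(1,z)^\top$, let $g_z(x)$ be the density of $n$ centred Gaussian rows with precision
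$$Q_z=\begin{pmatrix}1&z\theta\\ z\theta&1\end{pmatrix}-ka^2u_zu_z^\top .$$
Given $H_e=H$, the true marginal precision of a row of $x$ is
$$Q_z-a^2\zeta_Hu_zu_z^\top,\qquad \zeta_H=1_H^\top(\Sigma'-I)1_H,\qquad |\zeta_H|\le k .$$
This precision is $I+O(\lambda_0)$ with an absolute constant. Define
$$\mathcal X=\{x:\|x^\top x/n-I\|_{\max}\le K_0\lambda_0\}.$$
By Bernstein's inequality, an absolute $K_0$ can be chosen so that the data of every edge in $\mathcal M$ lie in $\mathcal X$ with probability tending to one.

**Lemma S.1.** *Uniformly in $e$, regular $\omega_{-e}$, $z$ and $x\in\mathcal X$,*
$$\int\Big|\frac{f_z(x,y)}{g_z(x)}-g(y)\Big|\,dy\to0 .$$

*Proof.* Factor the density given $H$ into its marginal and conditional parts. This gives $f_z/(g_zg)=E_H\{\rho_H(x)\Lambda_H(x,y)\}$, where $\int\Lambda_Hg\,dy=1$. The integral in the lemma is at most
$$E_H|\rho_H-1|+\Big\{\int(E_H\Lambda_H)^2g\,dy-1\Big\}^{1/2}.$$

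In Case I, $\rho_H=1$. In Case II, put $v=u_z^\top Q_z^{-1}u_z=2+O(\lambda_0)$. For $x\in\mathcal X$,
$$|\log\rho_H|=\Big|\frac n2\log(1-a^2\zeta_Hv)+\frac{a^2\zeta_H}2\|xu_z\|_2^2\Big|\le K_1na^2\lambda_0|\zeta_H|=:\epsilon|\zeta_H|.\tag{S.2}$$
Here $\epsilon\to0$ and $\epsilon k\le2K_1c\log p\le(\log p)/4$.

Write $\Theta'=I+V$, where $V$ has zero diagonal. The identity $\Sigma'=I-V+V\Sigma'V$ gives $0\le\Sigma'_{ii}-1\le32ka^2$ at reserved nodes. Since $32k^2a^2\le1$, we obtain $|\zeta_H|\le1+\zeta'_H$, where
$$\zeta'_H=\sum_{i\ne i'\in H}|\Sigma'_{ii'}|\le k,\qquad E_H\zeta'_H\le k/N .$$
By convexity, $e^{\epsilon\zeta'_H}\le1+(\zeta'_H/k)e^{\epsilon k}$. Thus
$$E_H|\rho_H-1|\le e^\epsilon(1+p^{1/4}/N)-1\to0 .$$

Given $x$ and $H$, row $i$ of the remaining data in this graph has mean $-a(xu_z)_i\Sigma'1_H$ and covariance $\Sigma'$. Therefore
$$\int\Lambda_H\Lambda_{H'}g\,dy=\exp\{a^2\|xu_z\|_2^2\,1_H^\top\Sigma'1_{H'}\}\le\prod_{i\in H'}p^{3c_\gamma h_i},\qquad h_i=\sum_{i'\in H}|\Sigma'_{ii'}| .$$
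We have $0\le h_i\le2$ and $\sum_ih_i\le2k$. Convexity gives $p^{3c_\gamma h_i}\le1+h_ip^{6c_\gamma}/2$. Averaging over the independent slices of $H'$ bounds the product by $\exp(kp^{6c_\gamma}/N)\to1$. ∎

In Case I, $Q_+=Q_-$. The lemma shows that $f_+$ and $f_-$ have total variation distance $o(1)$. The sign is therefore recovered with probability at most $1/2+o(1)$, which proves this case.

**Step 3: Changing one sign.** Consider Case II, with probabilities taken over both prior and data. Define:

- $\mathcal A$: $\omega$ is regular and all signs are recovered;
- $\mathcal A_e$: $\omega$ is admissible and only the sign of $e$ is wrong;
- $F_e$: the data of $e$ lie in $\mathcal X$ and $z_ex_1^\top x_2\ge0$.

Let $\pi_n$ be the $g_z$-probability of $zx_1^\top x_2\ge0$. It does not depend on $z$.

Fix a regular $\omega_{-e}$. Let $E_z$ be the set of data for which $\hat z_e=z$, all other signs are correct, $x\in\mathcal X$ and $zx_1^\top x_2\ge0$. On $E_z$,
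$$g_{-z}(x)/g_z(x)=\exp\{2(\theta-ka^2)zx_1^\top x_2\}\ge1 .$$
Applying Lemma S.1 to both signs gives
$$\int_{E_z}f_{-z}\ \ge\ \int_{E_z}g_z\,\frac{f_{-z}}{g_{-z}}\ \ge\ \int_{E_z}f_z-o(\pi_n).$$
Averaging over $z$ and $\omega_{-e}$ yields $\Pr(\mathcal A_e)\ge\Pr(\mathcal A\cap F_e)-o(\pi_n)$, uniformly in $e$. The events $\mathcal A_e$ are disjoint. With $N_F=\sum_{e\in\mathcal M}1_{F_e}$, it follows that
$$E(1_{\mathcal A}N_F)\le1+o(\nu'\pi_n).\tag{S.3}$$

**Step 4: Many signs are ambiguous.** Put $Y^\pm=(x_1\pm z_ex_2)/\sqrt2$. Then $2z_ex_1^\top x_2=\|Y^+\|_2^2-\|Y^-\|_2^2$.

Under $g_{z_e}$, the vectors $Y^\pm$ are independent, with coordinate variances $(1+\theta-2ka^2)^{-1}$ and $(1-\theta)^{-1}$. Each summand $(Y_i^+)^2-(Y_i^-)^2$ has
$$\text{mean }-2(\theta-ka^2)+O(\lambda_0^2),\qquad\text{variance }4+O(\lambda_0).\tag{S.4}$$
By (F1) and (F2), $\pi_n=\{1+o(1)\}\bar\Phi(u_0)$, where
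$$u_0=\sqrt n(\theta-ka^2)=t-c\bar b+O(1/t).$$
Using (F2) and (S.1),
$$\nu'\pi_n\gtrsim D^{-1}\exp(c\bar bt/4)\to\infty .$$

Now work under the true law. Condition on a regular $\omega$ and on the data at all reserved nodes. The data of different edges of $\mathcal M$ are then independent. For each edge, $Y^\pm$ are independent with coordinate variances $(1\pm\theta)^{-1}$. The vector $Y^-$ is centred, while $Y^+$ has mean
$$\mu=-\frac{\sqrt2\,a}{1+\theta}\sum_{i\in H_e}X_i,$$
where $X_i$ is the data column of node $i$.

The precision block of the reserved nodes is $I$, so their marginal covariance dominates $I$. Chi-square concentration gives $\|\mu\|_2^2/n\ge2ka^2-O(\lambda_0^2)$ for all edges, with probability tending to one.

The conditional probability of $\|Y^+\|_2\ge\|Y^-\|_2$ is an increasing function of $\|\mu\|_2$ alone. We may bound it below by taking $\mu$ to have equal coordinates and the stated lower norm. The summands are then i.i.d. and satisfy (S.4). This probability is therefore at least $\{1-o(1)\}\pi_n$.

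Conditional independence, Chebyshev's inequality and the choice of $\mathcal X$ now give $\Pr(N_F\ge\nu'\pi_n/2)\to1$. By (S.3),
$$\Pr(\mathcal A)\le o(1)+\frac{2\{1+o(\nu'\pi_n)\}}{\nu'\pi_n}\to0 .$$
All bounds are uniform over estimators. This proves Theorem 3.1. ∎

### S3. Proof of Theorem 3.2

Until Lemma S.4, we assume only $s\le\sqrt{3n/\log p}$. Thus $s\lambda\le C$ and $\sqrt s\lambda\le C\sqrt\lambda\to0$. Put $\eta=\sqrt{\lambda\log p}$. Assumption 3.2 gives $\eta L\to0$. For each anchor, $\Omega$ has $2s$-sparse columns $\omega_l$, bounded $\ell_1$ norm and eigenvalues in $[1/c_1,c_1]$.

**Step 1: Bounds on the design.** Call $X$ *good* if $\|\Omega\|_1\|\hat\Gamma-\Gamma\|_{\max}\le\lambda$ and
$$\max\{\|\hat\Gamma-\Gamma\|_{(k)},\ \|\hat\Gamma\Omega-I\|_{(k)}\}\le\lambda\sqrt k\qquad(1\le k\le n/\log p).$$
For fixed unit vectors, Bernstein's inequality shows that either bilinear form exceeds $\lambda\sqrt k/2$ in absolute value with probability at most $2\exp(-c'Ak\log p)$, where $c'=c'(c_1)>0$. Nets of radius $1/4$ on all supports contain at most $(9p)^{2k}$ pairs. Hence, for large $A$, all designs are good with probability at least $1-p^{-11}$.

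Splitting vectors into blocks of $k$ coordinates of decreasing magnitude gives
$$|u^\top Vv|\le\|V\|_{(k)}\big(\|u\|_2+\|u\|_1/\sqrt k\big)\big(\|v\|_2+\|v\|_1/\sqrt k\big).\tag{S.5}$$

The next lemma collects standard lasso arguments (Bickel et al., 2009). Call $w\in\mathbb R^n$ *small* if $\|X^\top w/n\|_\infty\le\lambda/2$. Let $h(w)$ be the lasso error for the response $X\beta+w$.

**Lemma S.2.** *There is an integer constant $K$ such that, for good $X$ and small $w,w'$,*
$$\|h(w)\|_0\le Ks,\qquad \|h(w)\|_2\le K\sqrt s\lambda,\qquad \|h(w)-h(w')\|_2\le K\|w-w'\|_2/\sqrt n .$$

*Proof.* Comparing objective values gives $\|h\|_1\le4\sqrt s\|h\|_2$ and $h^\top\hat\Gamma h\le3\lambda\sqrt s\|h\|_2$. By (S.5), $h^\top\hat\Gamma h\ge\|h\|_2^2/(2c_1)$. Thus $\|h\|_2\le C\sqrt s\lambda$ and $h^\top\hat\Gamma h\le Cs\lambda^2$.

At each active coordinate, the KKT conditions give $|(\hat\Gamma h)_i|\ge\lambda/2$. Any $k$ active coordinates with $\lambda\sqrt k\le1$ therefore satisfy
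$$k\lambda^2/4\le(c_1+1)h^\top\hat\Gamma h\le C's\lambda^2 .$$
Taking $k=\lfloor4C's\rfloor+1$ shows that at most $4C's$ coordinates are active.

Finally, monotonicity of the subdifferential gives $\|X\{h(w)-h(w')\}\|_2\le\|w-w'\|_2$. The difference is $O(s)$-sparse, so (S.5) gives the last bound. It also shows that $h(w)$ is unique. ∎

Let $r_l$ be column $l$ of $\hat\Gamma\hat\Omega-I$. Put $\kappa=1$ for the multiscale estimator and $\kappa=s$ for the CLIME version.

**Lemma S.3.** *For good $X$ and every $2Ks$-sparse unit vector $h$,*
$$\|X(\hat\omega_l-\omega_l)\|_2^2\le Cn\lambda,\qquad |r_l^\top h|\le C\sqrt s\lambda,$$
$$\#\{l:|r_l^\top h|>x\}\le C\kappa s\lambda^2/x^2\qquad\text{for all }x\ge C\lambda .$$

*Proof.* The true $\Omega$ is feasible in (2.2). Hence
$$(\hat\omega_l-\omega_l)^\top\hat\Gamma(\hat\omega_l-\omega_l)\le2\|\Omega\|_1\cdot2\lambda .$$
Let $k=2Ks$. For every $J$ with $|J|\le k$, the constraint gives $\sum_{l\in J}(r_l^\top h)^2\le k\lambda^2$. This proves the second bound. If $x\ge\lambda$, fewer than $k$ values can exceed $x$. Applying the same inequality to all of them proves the third bound.

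For CLIME, put $\Delta=\hat\Omega-\Omega$. By (F6) and symmetry, $\|\Delta\|_{\rm op}\le\|\Delta\|_1\le Cs\lambda$, and each column has Euclidean norm at most $C\sqrt s\lambda$. The first bound follows from (S.5). For the others, decompose
$$\hat\Gamma\hat\Omega-I=(\hat\Gamma\Omega-I)+\Gamma\Delta+(\hat\Gamma-\Gamma)\Delta .$$
The first term is handled as above. The vector $h^\top\Gamma\Delta$ has coordinates at most $C\sqrt s\lambda$ and Euclidean norm at most $Cs\lambda$. By (S.5), the last term contributes at most $Cs\lambda^2\le C\lambda$ to each coordinate. ∎

**Step 2: Expansion.** Let $u_l=X\omega_l/\|X\omega_l\|_2$ and $g_l=u_l^\top\varepsilon/\sigma$. Let $\mathcal E$ be the event that all designs are good, that (F6) applies to every $\bar\Theta^{(m)}$, and that for all anchors and all $l$,
$$\|X^\top\varepsilon/n\|_\infty\le\lambda/4,\qquad |g_l|\le K_2\sqrt{\log p},$$
$$\Big|\frac{\|\varepsilon\|_2^2}{n\sigma^2}-1\Big|+\Big|\frac{\|X\omega_l\|_2^2}{n\Omega_{ll}}-1\Big|\le K_2\lambda_0,$$
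$$|(\hat\omega_l-\omega_l)^\top X^\top\varepsilon|\le K_2\sigma\sqrt{\log p}\,\|X(\hat\omega_l-\omega_l)\|_2 .$$
Since $\hat\Omega$ depends only on $X$, Gaussian and Bernstein bounds give $\Pr(\mathcal E^c)\le p^{-10}$ for an absolute $K_2$ and large $A$.

On $\mathcal E$, the two lemmas give
$$\tilde\beta_l-\beta_l=\frac{\omega_l^\top X^\top\varepsilon}n-r_l^\top h(\varepsilon)+O(\eta/\sqrt n),\qquad \hat\sigma^2=\frac{\|\varepsilon\|_2^2}n+O(s\lambda^2).$$
Both estimation errors are $O(\lambda)$. Since $v_{ij}=\Theta_{jj}\varepsilon_i$ and $v_{il}=(X\omega_l)_i+\Theta_{jl}\varepsilon_i$, we also have
$$\xi_e=-\frac{\Theta_{jj}}{\tau_e\sqrt n}\Big\{\sigma g_l\|X\omega_l\|_2+\Theta_{jl}\big(\|\varepsilon\|_2^2-n\sigma^2\big)\Big\}.\tag{S.6}$$

Put $T_e=\sqrt n(\tilde\Theta_e-\Theta_e)/\tau_e$ and $B_e=\sqrt n|r_l^\top h(\varepsilon)|$. A first-order expansion of the ratio in (2.3) has remainder $O(\lambda^2)$, and $\sqrt n\lambda^2\le C\eta$. Thus, on $\mathcal E$,
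$$|T_e-\xi_e|\le C\big(B_e+b|\Theta_e|+\eta\big)\le C(b+\eta).\tag{S.7}$$

**Step 3: Separating bias from noise.** We must show that the few large biases do not fall on the entries with the largest noise. We use stability of the lasso, in the spirit of Javanmard and Montanari (2018) and Bellec and Zhang (2022).

Define
$$\varepsilon^\perp=\varepsilon-\sigma g_lu_l,\qquad \varepsilon^{(l)}=\sigma\sqrt n\,\varepsilon^\perp/\|\varepsilon^\perp\|_2 .$$
Let $B'_e=\sqrt n|r_l^\top h(\varepsilon^{(l)})|$ if $X$ is good and $\varepsilon^{(l)}$ is small, and let $B'_e=0$ otherwise. Let $\xi'_e$ be (S.6) with $\|X\omega_l\|_2$ replaced by $\sqrt{n\Omega_{ll}}$.

Given $X$, the pair $(g_l,\|\varepsilon^\perp\|_2)$ is independent of $\varepsilon^{(l)}$, and its law does not depend on $X$. Since $\xi'_e$ is a function of this pair, $\xi'_e$ and $B'_e$ are independent.

On $\mathcal E$, $\|\varepsilon^{(l)}-\varepsilon\|_2\le C\sqrt{\log p}$, with $C$ independent of $A$. The columns of $X$ have norms at most $\sqrt{(c_1+1)n}$. Hence $\varepsilon^{(l)}$ is small when $A$ is large. Lemmas S.2–S.3 then give, on $\mathcal E$,
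$$|B_e-B'_e|\le C\sqrt s\lambda\sqrt{\log p}\le C\eta,\qquad |\xi_e-\xi'_e|\le C\eta.\tag{S.8}$$

**Lemma S.4.** *Under the conditions of Theorem 3.2, fix $\delta,C_1>0$. Uniformly over $\mathcal P(s)$ and $0\le u\le\min\{C_1L,3\sqrt{\log p}\}$,*
$$\sum_{e\in\mathcal S}\Pr\big\{\mathcal E,\ |T_e-\xi_e|>\delta/L,\ \max(|T_e|,|\xi_e|)\ge u\big\}=o\{d\bar\Phi(u)\}.$$

*Proof.* If $D$ is bounded, then $bL\to0$ and the sum vanishes by (S.7). It remains to treat $\kappa\le\sqrt D$.

Call $e$ *exposed* if $B'_e+b|\Theta_e|>\delta'/L$, where $\delta'$ is a sufficiently small multiple of $\delta$. By (S.7)–(S.8), the event in the sum implies that $e$ is exposed and $|\xi'_e|\ge u-C(b+\eta)$. These two events are independent.

On $\mathcal E$, exposure implies that $B_e$ or $b|\Theta_e|$ exceeds $\delta'/(3L)$. The counting bound in Lemma S.3 applies at this level, because
$$\sqrt n\lambda\|h(\varepsilon)\|_2\le C\eta=o(1/L).$$
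Together with $\sum_l\Theta_{jl}^2\le c_1^2$, it shows that each anchor has at most $C\kappa(bL)^2$ exposed edges. Hence
$$\sum_e\Pr(e\text{ is exposed})\le C\nu\kappa(bL)^2+dp^{-10}.$$
By (S.8), (F1) and (F2),
$$\Pr\{|\xi'_e|\ge u-C(b+\eta)\}\le Ce^{CbL}\bar\Phi(u)+p^{-10}\le Ce^{CbL}\bar\Phi(u).$$
The sum in the lemma, divided by $d\bar\Phi(u)$, is therefore at most
$$Ce^{CbL}\big\{(bL)^2D^{-1/2}+p^{-10}\big\}.$$
This tends to zero, since $bL=o\{\log(2D)\}$ and $2D\le p^3$. ∎

**Step 4: Coverage.** For symmetric $V$ and $v\sim\mathcal N(0,\Theta)$, we have $\operatorname{Var}(v^\top Vv)=2\operatorname{tr}(V\Theta V\Theta)$. Thus the covariance of $(G_e)$ has eigenvalues bounded above and away from zero, and (F5) applies. Consequently $d\bar\Phi\{c_\alpha(\Theta)\}\le C$. For bounded $d$ this is immediate.

Apply Lemma S.4 at $u=c_\alpha-2\delta/L$, with $\delta$ small. With probability $1-o(1)$, every $e$ satisfies either $|T_e-\xi_e|\le\delta/L$ or $\max(|T_e|,|\xi_e|)<u$. On this event, whenever $|w-c_\alpha|\le\delta/L$,
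$$\{\max_e|\xi_e|\le w-\delta/L\}\subset\{\max_e|T_e|\le w\}\subset\{\max_e|\xi_e|\le w+\delta/L\}.$$
By (F3) and (F4), for such $w$,
$$\big|\Pr(\max_e|T_e|\le w)-(1-\alpha)\big|\le C\delta+o(1).\tag{S.9}$$
Letting $\delta\downarrow0$ proves the first claim.

On $\mathcal E$, (F6) gives $\|\bar\Theta^{(m)}-\Theta^{(m)}\|_1\le Cs\lambda\to0$, so $\bar\Theta^{(m)}$ is positive definite. The estimated variances and correlations have errors $O(\lambda)$, and $\lambda(\log p)^2\to0$. By (F4), for each small fixed $\epsilon>0$ and all $e$,
$$c_{\alpha+\epsilon}-o(1/L)\le\hat c_\alpha\hat\tau_e/\tau_e\le c_{\alpha-\epsilon}+o(1/L).$$
Apply (S.9) at levels $\alpha\pm\epsilon$, and let $\delta,\epsilon\downarrow0$. This proves the second claim. ∎

### S4. Remaining Proofs

*Proof of Corollary 3.1.* For $\alpha'<\alpha$, the hazard bound in (F2) gives $t_{\alpha'}-t_\alpha\le\log(\alpha/\alpha')/t_\alpha$. If $s=o(s_*)$, Theorem 3.2 gives $w_\alpha^*\le t_{\alpha'}$ eventually. Letting $\alpha'\uparrow\alpha$ proves the first claim.

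If $s/s_*\to\infty$, the lower bound is Theorem 3.1. For $s\le\sqrt{3n/\log p}$, (S.7) and (F3) give $w_\alpha^*\le t_{\alpha/2}+C(b+\eta)$. This is at most $t_\alpha+C\bar b$, because $bL\to\infty$. For larger $s$, the entry-wise bound in (F6) gives $w_\alpha^*\le C\sqrt{\log p}=C\bar b$. ∎

*Proof of Theorem 3.3.* Let $h_d=\sum_{r\le d}1/r$, and define $u_r$ by $2\bar\Phi(u_r)=rq/(dh_d)$. Put $a_r=1/r-1/(r+1)$ for $r<d$, and $a_d=1/d$. Then $\sum_{r\ge R}a_r=1/R$ and $\sum_rra_r=h_d$. The false discovery proportion is therefore at most
$$\sum_{e:\,\Theta_e=0}\ \sum_{r=1}^da_r1\{|T_e|\tau_e/\hat\tau_e\ge u_r\}.$$
On $\mathcal E$, each indicator implies $|T_e|\ge u_r-\delta/L$. By Lemma S.4, (F1) and (F2), uniformly in $r$,
$$\sum_e\Pr(\mathcal E,\ |T_e|\ge u_r-\delta/L)\le\{e^{C\delta}+o(1)\}\,rq/h_d .$$
Hence $\mathrm{FDR}\le qe^{C\delta}+o(1)$. Let $\delta\downarrow0$. ∎

*Proof of Proposition 3.1.* Split the nodes into $n$ triples $(j,l,i)$, and let $\mathcal S$ consist of the pairs $(j,l)$. Let $\hat\Theta$ be the identity with the additional symmetric entries $\hat\Theta_{ji}=\hat\Theta_{li}=\delta$, where $\delta^2=n^{-1/2}(\log n)^{-1/4}$. Its $\ell_1$ error is $2\delta=o(n^{-1/4})$, so the conditions of Theorem 3.4 of Zheng et al. (2026) hold.

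The debiased entry at $(j,l)$ is minus the sample mean of $(x_j+\delta x_i)(x_l+\delta x_i)$. These $n$ entries are independent, with mean $-\delta^2$ and variance $\{1+O(\delta^2)\}/n$. Their plug-in values of $\tau_e$ are uniformly $1+O_p(\lambda_0)$.

The first BY cutoff satisfies $u_1\sim\sqrt{2\log n}$. By (F1) and (F2), each entry falls below $-(u_1+1/u_1)/\sqrt n$ with probability at least $n^{-1}\exp\{(\log n)^{1/4}/2\}$. A rejection therefore occurs with probability tending to one. All hypotheses are null, so $\mathrm{FDR}\to1$. ∎

*Proof of Theorem 4.1.* For the upper bound, combine $T_e$, $\xi_e$ and $\xi'_e$ across the two groups with the weights in (4.1). Call $e$ exposed if it is exposed in either group. The groups are independent, so the combined $\xi'_e$ is independent of exposure. The bound on the number of exposed edges at most doubles. The combined $\xi_e$ is a standardized sub-exponential sum, and the covariance in (4.1) has eigenvalues bounded above and away from zero. Lemma S.4 and Step 4 of Section S3 therefore apply.

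For the lower bound, give $e$ the sign $z_e$ in group 1 and $-z_e$ in group 2, with independent neighbour sets. Replace $\sqrt n$ by $\sqrt{2n}$ in the definitions of $\theta$, of $u_0$, and of $k$ in Case II. This reduces $\theta$ and $k$ by a constant factor, so the size bounds of Section S2 remain valid. The target is $2z_e\theta$ with variance $2(1+\theta^2)$, so coverage again forces recovery of every sign.

Lemma S.1 applies to each group, and hence to their product. The reference likelihood ratio in Step 3 now depends on
$$z_e\big\{(x_1^{(1)})^\top x_2^{(1)}-(x_1^{(2)})^\top x_2^{(2)}\big\}.$$
Use this statistic in $F_e$ and $\pi_n$, and require the data of both groups to lie in $\mathcal X$. Step 4 then has $2n$ summands satisfying (S.4), which again gives $u_0=t-c\bar b+O(1/t)$. The same bounds follow in both cases. ∎

## References

- Abbe, E., A. S. Bandeira, and G. Hall (2016). Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory* 62, 471–487.
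- Bellec, P. C. and C.-H. Zhang (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28, 713–743.
- Benjamini, Y. and D. Yekutieli (2001). The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics* 29, 1165–1188.
- Bhowal, S. R., D. Paul, G. K. Basak, and S. Das (2025). Statistical inference using debiased group graphical lasso for multiple sparse precision matrices. arXiv:2510.04683.
- Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37, 1705–1732.
- Cai, T. T., W. Liu, and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association* 106, 594–607.
- Cai, T. T., W. Liu, and Y. Xia (2014). Two-sample test of high dimensional means under dependence. *Journal of the Royal Statistical Society Series B* 76, 349–372.
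- Chang, J., Y. Qiu, Q. Yao, and T. Zou (2018). Confidence regions for entries of a large precision matrix. *Journal of Econometrics* 206, 57–82.
- Chernozhukov, V., D. Chetverikov, and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* 162, 47–70.
- Chernozhukov, V., D. Chetverikov, K. Kato, and Y. Koike (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Annals of Statistics* 50, 2562–2586.
- Janková, J. and S. van de Geer (2018). Inference in high-dimensional graphical models. arXiv:1801.08512.
- Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* 15, 2869–2909.
- Javanmard, A. and A. Montanari (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. *Annals of Statistics* 46, 2593–2622.
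- Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Annals of Statistics* 41, 2948–2978.
- *Optimal widths of simultaneous confidence intervals for high-dimensional means.* Preprint, arXiv:2612.47154.
- Ren, Z., Y. Kang, Y. Fan, and J. Lv (2016). Tuning-free heterogeneity pursuit in massive networks. arXiv:1606.03803.
- Ren, Z., T. Sun, C.-H. Zhang, and H. H. Zhou (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics* 43, 991–1026.
- Saulis, L. and V. A. Statulevičius (1991). *Limit Theorems for Large Deviations*. Kluwer.
- Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society Series B* 76, 217–242.
- Zhang, Q., Z. Bai, L. Li, and H. Yang (2023). Application of fused graphical lasso to statistical inference for multiple sparse precision matrices. arXiv:2303.01326.
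- Zhang, X. and G. Cheng (2017). Simultaneous inference for high-dimensional linear models. *Journal of the American Statistical Association* 112, 757–768.
- Zheng, Q., G. Li, Y. Yan, and R. Zhang (2026). A unified debiasing framework for inference with jointly regularized multi-graph estimators. *Statistica Sinica*, doi:10.5705/ss.202026.0078.
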